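# Pulsing with Noisy Advertising: Pathwise Uniqueness for Transversal Rank-One Jumps of the Diffusion Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the effect of advertising is uncertain, switching one medium on or off changes the diffusion matrix of goodwill by a matrix of rank one. We prove that, in any dimension, a stochastic differential equation with piecewise Lipschitz coefficients of linear growth has a pathwise unique strong solution if its diffusion matrix has a rank-one jump across a smooth hypersurface, in a smooth direction transversal to the surface. The two normal components of the noise must be nonzero and must not point in opposite directions. No other nondegeneracy is needed. We also obtain pathwise uniqueness for skew diffusions on curved surfaces, for a smooth push whose normal component has modulus strictly between 0 and 1. Finally, for compact control sets connected by rank-one switches in constant directions, finitely valued Markov strategies with strong solutions are shown to be nearly optimal from any given initial state.

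*Key Words:* pulsing advertising, discontinuous diffusion coefficient, pathwise uniqueness, skew Brownian motion, Markov strategies.

## 1 Introduction

We study a firm that advertises in pulses, switching each medium on and off according to its current goodwill in several market segments. Before such a rule can be evaluated, one has to know that it determines the goodwill as a function of the disturbances. In other words, the closed-loop equation should have a unique strong solution.

Our starting point is the following extension of the Nerlove–Arrow model [15], due to Marinelli [13]:
$$dx_t=(-\rho x_t+u_t)\,dt+(\sigma_0+\sigma_1|x_t|+\sigma_2u_t)\,dw_t. \tag{1}$$
The last term attaches a random effect to each unit of advertising, so an on/off rule makes the diffusion coefficient discontinuous. The nearly optimal controls of [13] are obtained by applying a feedback to the state of a regularized equation, and pulsing is proposed there as a subject for further work.

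For a single segment the theory is classical. Nakao [14] proved pathwise uniqueness for scalar diffusion coefficients that have bounded variation and are bounded below by a positive constant. Le Gall [11] extended this result using local times. Prokaj [17] treated Tanaka's equation with an added noise, and Fernholz, Ichiba, Karatzas and Prokaj [5] treated planar equations with piecewise constant coefficients by reduction to a scalar equation.

In higher dimension, discontinuous drifts are covered by Veretennikov [20] and by Leobacher and Szölgyenyi [12]. The results of Krylov [10] and of Boutiah and Kinzebulatov [4] allow singular diffusion matrices, but require weak differentiability, which excludes a jump across a hypersurface. We know of no published uniqueness theorem for such jumps when the normal and tangential coordinates enter each other's diffusion coefficients. For the related skew Brownian motion on a smooth surface, pathwise uniqueness was posed as an open problem by Atar and Budhiraja [1].

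The way noise enters (1) suggests the right hypothesis. With several segments, the noise of one medium acts along the vector in which that medium moves goodwill. The jump of the diffusion matrix therefore has rank one. We prove that transversal jumps of this kind preserve strong existence and pathwise uniqueness, provided that the noise is nondegenerate across the surface in the sense of (H2) below.

The difficulty is that a tangential distance $r$ between two solutions can produce a mean normal distance of order $\sqrt r$, so a linear Gronwall estimate is not available. We show that the normal distance acts back on $r$ only at second order. The two effects balance exactly when they are measured by moments of order less than one.

Section 2 describes the model and states the main theorem. Section 3 contains the two estimates. In section 4 we prove the theorem, treat skew diffusions, and show that the square root cannot be improved. Section 5 constructs nearly optimal pulsing strategies, and section 6 lists some cases that we do not cover.

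## 2 Stochastic models with switching noise

Let $w$ be a Brownian motion in $\mathbb R^m$. All filtrations satisfy the usual conditions. A version of (1) with $d$ segments and $k$ media is
$$dx_t=b_0(x_t)\,dt+\sigma_0(x_t)\,dw_t+\sum_{i=1}^k u^i_t\,e_i\,(dt+f_i\cdot dw_t). \tag{2}$$
The Lipschitz functions $b_0,\sigma_0$ describe forgetting, word of mouth and background noise. The vector $e_i\in\mathbb R^d$ is the effect of medium $i$, and $f_i\in\mathbb R^m$ describes the uncertainty of that effect. A switch of medium $i$ changes the diffusion matrix by a multiple of $e_if_i^\top$.

This leads us to consider
$$dx_t=b(x_t)\,dt+\sigma(x_t)\,dw_t,\qquad x_0\in\mathbb R^d. \tag{3}$$
Let $\Sigma$ be a closed subset of $\mathbb R^d$ that is an embedded $C^3$ hypersurface, possibly disconnected. We assume that $b,\sigma$ are Borel, have at most linear growth, and are locally Lipschitz off $\Sigma$. Each $p\in\Sigma$ is assumed to be the centre of a ball in which $\Sigma=\{h=0\}$, with $h\in C^3$ and $\nabla h\ne0$, and in which the following conditions hold.

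**(H1)** There are Lipschitz functions $b^\pm,\sigma^\pm$ on the ball such that $(b,\sigma)=(b^\pm,\sigma^\pm)$ where $\pm h>0$. At each point of $\Sigma$, $(b,\sigma)$ takes one of these two values.

**(H2)** The segment joining $\sigma^+(p)^\top\nabla h(p)$ to $\sigma^-(p)^\top\nabla h(p)$ does not contain the origin.

**(H3)** Either $\sigma^+=\sigma^-$ identically on $\Sigma$, or
$$\sigma^+-\sigma^-=ef^\top\quad\text{on }\Sigma,$$
where $e$ is a $C^3$ vector field on the ball, $e\cdot\nabla h\neq0$, and $f$ does not vanish.

**Theorem 1.** *Under these assumptions, (3) has a strong solution for every $x_0$, and pathwise uniqueness holds.*

Tanaka's equation shows that (H2) cannot be dropped. It holds, for instance, if $\sigma^\pm$ are positive definite square matrices.

If $\sigma^\pm\in C^3$, the second alternative in (H3) just says that $J=\sigma^+-\sigma^-$ has rank one on $\Sigma$ and that $J^\top\nabla h\ne0$. Indeed, on a smaller ball one can take $e(x)=J(x)J(p)^\top\nabla h(p)$. In particular, with a single Brownian motion and $\sigma^\pm\in C^3$, both (H2) and (H3) hold whenever the numbers $\sigma^\pm\cdot\nabla h$ are distinct and have a positive product. In model (2), transversality means that a medium pushes goodwill across the surface on which it is switched.

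## 3 Estimates for the distance between two solutions

Near $\Sigma$ we shall use a coordinate $X$ that vanishes on $\Sigma$, and coordinates $Y$ that are constant along $e$. Two solutions then give real processes $X,X'$ and a vector process $R=Y-Y'$, with
$$dX=\beta\,ds+\gamma\cdot dw,\qquad dX'=\beta'ds+\gamma'\cdot dw,\qquad dR=\mu\,ds+\Gamma\,dw .$$
In this section the coefficients are arbitrary progressive processes, $X_0=X_0'$, and $R_0=0$. Put
$$z=X-X',\qquad r=|R|,\qquad \chi=1_{\{XX'<0\}},\qquad D_s=\int_0^s(|z|+r+\chi)\,ds'.$$
Fix $K\ge1$, $t\in(0,1]$ and a stopping time $\tau\le t$. We assume that, almost everywhere on $[0,\tau]$:

**(A1)** $|X|,|X'|\le1$ and $r\le t$. Also $|\beta|,|\beta'|,|\gamma|,|\gamma'|\le K$, and $|\lambda\gamma+(1-\lambda)\gamma'|\ge1/K$ for all $\lambda\in[0,1]$.

**(A2)** $|\Gamma|\le K(|z|+r)$ and $|\beta-\beta'|+|\gamma-\gamma'|+|\mu|\le K(|z|+r+\chi)$.

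The absence of $\chi$ from the bound on $\Gamma$ is what the rank-one condition provides. Constants $C$ depend only on $K$ and the dimensions. We write $\bar\xi_s=\sup_{s'\le s}|\xi_{s'}|$.

We need three elementary facts. Let $\theta'\le\theta''\le\tau$ be stopping times and let $\mathbb E'=\mathbb E[\,\cdot\,|\mathcal F_{\theta'}]$. By Tanaka's formula, the local time of $X'+\lambda z$ at any level increases on $[\theta',\theta'']$ by at most $C\sqrt t$ in conditional mean. The occupation formula gives, for Borel $g\geq 0$ and $\lambda\in[0,1]$,
$$\mathbb E'\int_{\theta'}^{\theta''}g(X'+\lambda z)\,ds\le C\sqrt t\int_{\mathbb R}g. \tag{4}$$
In particular $X$ and $X'$ spend no time at zero. Take $g=\frac n2 1_{[-1/n,1/n]}$, integrate over $\lambda$, and apply Fatou's lemma. This yields an estimate due to Le Gall [11]:
$$\mathbb E'\int_{\theta'}^{\theta''}\frac{\chi}{|z|}\,ds\le C\sqrt t. \tag{5}$$

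Finally, let $y_1$ be a real Itô process and $y_2$ a vector Itô process, with diffusion coefficients $s_1,s_2$. For $a>0$, the second-order term in Itô's formula for $F=(y_1^2+|y_2|^2+a^2)^{1/2}$ is at most
$$|s_1|^2\,\frac{|y_2|^2+a^2}{F^3}+\frac{|s_2|^2}{F}. \tag{6}$$
This holds because a nonnegative definite matrix with two diagonal blocks is bounded by twice its block diagonal part.

**Lemma 2.** *Under (A1) and (A2), every stopping time $\theta\le\tau$ satisfies*
$$\mathbb E|z_\theta|\le C\,\mathbb E\big[(t\,\bar r_\theta)^{1/2}+D_\theta\big].$$

*Proof.* We first treat an interval on which $r$ is bounded by a constant, and then sum over the scales of $r$.

STEP 1: Suppose that $r\le\varepsilon^2\le1$ on $[\theta',\theta'']$. For $a\in[e^{-2/\varepsilon},e^{-1/\varepsilon}]$ let
$$F_a=(z^2+\varepsilon^4X^2+a^2)^{1/2}.$$
Then $|z|\le F_a\le|z|+2\varepsilon^2$. We have $|\gamma-\gamma'|^2\le C(z^2+\varepsilon^4+\chi)$, and $|X|\le|z|\le F_a$ when $\chi=1$. By (6), the drift of $F_a$ is at most
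$$C\Big(|z|+\varepsilon^2+\chi+\frac{\varepsilon^4}{F_a}+\frac{\chi a^2}{(z^2+a^2)^{3/2}}\Big). \tag{7}$$
Since $\varepsilon^4/F_a\le2\varepsilon^2/(|X|+a)$, estimate (4) gives
$$\mathbb E'\int_{\theta'}^{\theta''}\frac{\varepsilon^4}{F_a}\,ds\le C\sqrt t\,\varepsilon^2\log(1+1/a)\le C\varepsilon\sqrt t.$$

As in Yamada and Watanabe [21], we average over many scales, here with the probability measure $\varepsilon\,da/a$. The average of the last term in (7) is at most
$$\varepsilon\chi\int_0^\infty\frac{a\,da}{(z^2+a^2)^{3/2}}=\frac{\varepsilon\chi}{|z|}.$$
Using (5) we obtain
$$\mathbb E'|z_{\theta''}|\le|z_{\theta'}|+C(\varepsilon\sqrt t+\varepsilon^2)+C\,\mathbb E'[D_{\theta''}-D_{\theta'}]. \tag{8}$$

STEP 2: Let $\theta_j=\theta\wedge\inf\{s:r_s>4^{-j}\}$, so that $\theta_0=\theta$. Apply (8) on $[0,\theta_n]$ with $\varepsilon=2^{-n}$, and on $[\theta_{j+1},\theta_j]$ with $\varepsilon=2^{-j}$ for $0\le j<n$.

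The latter interval contributes only on the event $\{\theta_{j+1}<\theta\}\in\mathcal F_{\theta_{j+1}}$. On this event $\bar r_\theta\ge4^{-j-1}$. Summing the geometric series and letting $n\to\infty$ gives
$$\mathbb E|z_\theta|\le C\,\mathbb E\big[(t\bar r_\theta)^{1/2}+\bar r_\theta+D_\theta\big].$$
Since $\bar r_\theta\le t$, the second term is at most the first. $\square$

The square root disappears if the normal coordinate is replaced by its signed square. Let
$$\zeta=X|X|-X'|X'|.$$
Then $|\zeta|\ge\frac12|z|(|X|+|X'|)$, and hence
$$|zX|\le2|\zeta|,\qquad z^2\le2|\zeta|,\qquad|\zeta|\le2|z|. \tag{9}$$
The drift of $\zeta$ is
$$2(|X|\beta-|X'|\beta')+\operatorname{sgn}(X)|\gamma|^2-\operatorname{sgn}(X')|\gamma'|^2,$$
which is bounded in modulus by $C(|z|+r+\chi)$. Its diffusion coefficient is
$$q=2(|X|-|X'|)\gamma'+2|X|(\gamma-\gamma').$$
Note that $|X|\chi\le|z|$, and that $\big||X|-|X'|\big|=|z|$ when $\chi=0$. Therefore
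$$|q|\le C(|z|+|X|r),\qquad(1-\chi)|z|\le C(|q|+|\zeta|+r). \tag{10}$$

**Lemma 3.** *Under (A1) and (A2), $\mathbb E|\zeta_\theta|\le C\,\mathbb ED_\theta$ for every stopping time $\theta\le\tau$.*

*Proof.* Let $V=X^2R$. Its drift is
$$(2X\beta+|\gamma|^2)R+X^2\mu+2X\Gamma\gamma,$$
which is bounded by $C(|z|+r+\chi)$. Its diffusion coefficient $2XR\gamma^\top+X^2\Gamma$ is bounded by $C(|X|r+|\zeta|)$.

Put $F=(\zeta^2+|V|^2+a^2)^{1/2}$. By (6) and (10), the second-order term for $F$ is at most
$$C\Big(\frac{X^2r^2+\zeta^2}{F}+\frac{z^2X^4r^2}{F^3}+\frac{z^2a^2}{F^3}\Big).$$
Since $X^2r\le F$, the first fraction is at most $r+2|z|$. By (9), the second is
$$\frac{z^2X^2}{F^2}\cdot\frac{X^2r}{F}\cdot r\le4r.$$
The third is at most $2|\zeta|a^2(\zeta^2+a^2)^{-3/2}$. This is bounded by 2 and tends to zero pointwise as $a\downarrow0$. Take expectations in Itô's formula and let $a\downarrow0$. $\square$

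We combine the lemmas through Lenglart's inequality [18, Chapter IV, §4]. Let $\xi\ge0$ and $G$ be continuous adapted processes starting at zero, with $G$ increasing. If $\mathbb E\xi_\theta\le\mathbb EG_\theta$ for all stopping times $\theta\le\tau$, then
$$\mathbb E\bar\xi_\tau^{\,p}\le\frac{2-p}{1-p}\,\mathbb EG_\tau^p,\qquad0<p<1.$$
We also use the Burkholder–Davis–Gundy (BDG) inequalities, which hold for continuous local martingales with every positive exponent.

**Proposition 4.** *Assume (A1), (A2), and one of the following conditions on $[0,\tau]$:*
$$\text{(a) }\ |\gamma-\gamma'|\ge\chi/K,\qquad\qquad\text{(b) }\ |\gamma-\gamma'|\le K(|z|+r).$$
*If $t$ is small enough, depending only on $K$ and the dimensions, then $z=r=0$ on $[0,\tau]$ almost surely.*

*Proof.* In case (b), the drift of $z^2+r^2$ is at most $C(z^2+r^2)(1+\chi/|z|)$. By (5), the integral $I_s=C\int_0^s(1+\chi/|z|)\,ds'$ is finite. Thus $e^{-I}(z^2+r^2)$ is a nonnegative local supermartingale starting at zero, and it vanishes.

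Now assume (a). Write $[\xi]=\mathbb E\xi^{1/4}$ for $\xi\geq0$; this functional is subadditive. All running maxima, as well as $D$, are evaluated at $\tau$. Set
$$A=\int_0^\tau\chi\,ds,\qquad Q=\Big(\int_0^\tau z^2ds\Big)^{1/2}.$$
These variables are bounded, and
$$D\le\sqrt t\,Q+t\bar r+A. \tag{11}$$

STEP 1: We bound $Q$ and $\bar r$ by $A$. Lemma 3 and Lenglart's inequality give $[\bar\zeta]\le C[D]$. The martingale part of $\zeta$ is bounded by $\bar\zeta+CD$, so BDG gives
$$\Big[\Big(\int_0^\tau|q|^2ds\Big)^{1/2}\Big]\le C[D].$$
By (9),
$$\Big(\int_0^\tau\chi z^2ds\Big)^{1/2}\le(2\bar\zeta A)^{1/2}\le\bar\zeta+D.$$
Together with the second inequality in (10), these estimates yield
$$[Q]\le C[D]+Ct^{1/8}[\bar r].$$
On the other hand, (A2) and BDG applied to $R$ give
$$[\bar r]\le C\big([D]+[Q]+t^{1/8}[\bar r]\big).$$
Insert the bound for $[Q]$ and then use (11). For small $t$ we get
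$$[Q]+[\bar r]+[D]\le C[A]. \tag{12}$$

STEP 2: We bound $A$ by a small multiple of itself. Condition (a) gives $A\le K^2\langle z\rangle_\tau$. The martingale part of $z$ is bounded by $\bar z+KD$. Apply BDG, and then Lemma 2 with Lenglart's inequality, both with exponent $1/2$:
$$[A]\le C\,\mathbb E(\bar z+D)^{1/2}\le C\,\mathbb E\big((t\bar r)^{1/2}+D\big)^{1/2}.$$
Since $D\le4t$, we have $D\le2(tD)^{1/2}$. By (12),
$$[A]\le Ct^{1/4}\big([\bar r]+[D]\big)\le Ct^{1/4}[A].$$
Hence $[A]=0$ for small $t$, and (12) gives $Q=\bar r=0$. $\square$

## 4 Pathwise uniqueness and strong solutions

*Proof of Theorem 1.* We check the hypotheses of section 3 near $\Sigma$, deduce uniqueness, and then construct a solution.

STEP 1: Fix $p\in\Sigma$. If the first alternative of (H3) holds, take $e=\nabla h(p)$. By the flow-box theorem there is a $C^3$ submersion $\pi$ from a neighbourhood of $p$ to $\mathbb R^{d-1}$ with $D\pi\,e=0$. Since $e\cdot\nabla h\neq0$, the map $(h,\pi)$ is bi-Lipschitz on a small ball $O$ about $p$.

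For two solutions $x,x'$ in $O$, put
$$X=h(x),\qquad X'=h(x'),\qquad R=\pi(x)-\pi(x').$$
By (H1) and (H2), the bounds on the coefficients in (A1) hold if $O$ is small. In particular, neither solution spends time on $\Sigma\cap O$.

The Itô coefficients of $h(x)$ and $\pi(x)$ are Lipschitz functions of $x$ on each side of $\Sigma$. This gives the second part of (A2). By (H3), $D\pi\,\sigma^+=D\pi\,\sigma^-$ on $\Sigma$. Thus $D\pi\,\sigma$ is Lipschitz on all of $O$, which gives the first part.

The jump of $\sigma^\top\nabla h$ is $(e\cdot\nabla h)f$. After shrinking $O$, the second alternative of (H3) therefore gives condition (a) of Proposition 4. The first alternative gives condition (b).

STEP 2: Cover $\mathbb R^d$ by countably many open balls, each of which is either as in Step 1 or a ball on which $b,\sigma$ are Lipschitz. Let $x,x'$ have the same initial value and driving noise, and put $\theta=\inf\{s:x_s\ne x'_s\}$.

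Suppose that $\{\theta<\infty,\ x_\theta\in O\}$ has positive probability for one of these balls. Condition on this event and restart time at $\theta$. In the first case, let $\tau>0$ be the first time at which either solution leaves $O$, or $r$ reaches $t$, or time $t$ has elapsed. For small $t$, Proposition 4 shows that the solutions agree up to $\tau$. In the second case they agree until they leave $O$, by Itô's uniqueness theorem. Both conclusions contradict the definition of $\theta$.

STEP 3: Mollify $b,\sigma$ with nonnegative kernels of shrinking support, and let $x^n$ solve the resulting equations. By linear growth their laws are tight.

Near $p\in\Sigma$, the mollified matrix is close to the segment joining $\sigma^-(p)$ and $\sigma^+(p)$. By (H2), for large $n$ the quadratic variation rate of $h(x^n)$ is bounded below while $x^n$ lies in a small ball $O$ about $p$. Extend $h$ from $O$ to a compactly supported $C^3$ function. The occupation formula gives
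$$\mathbb E\int_0^T1_{\{x^n_s\in O,\ |h(x^n_s)|<\delta\}}\,ds\le C_T\,\delta .$$
Hence every limit in law spends no time on $\Sigma$. The coefficients converge locally uniformly off $\Sigma$, so every such limit solves the martingale problem for (3). Weak existence and pathwise uniqueness imply strong existence [21]. $\square$

The same argument applies to equations with a local time on a surface.

**Theorem 5.** *Let $b,\sigma$ be locally Lipschitz on $\mathbb R^d$, let $h\in C^4$, and let $e$ be a $C^3$ vector field. Suppose that*
$$\sigma^\top\nabla h\ne0,\qquad0<|e\cdot\nabla h|<1\qquad\text{on }\{h=0\}.$$
*Then pathwise uniqueness holds for*
$$dx_t=b(x_t)\,dt+\sigma(x_t)\,dw_t+e(x_t)\,d\ell_t,$$
*where $\ell$ is the symmetric local time at zero of the semimartingale $h(x)$.*

*Proof.* We remove the local time as Harrison and Shepp [7] do on the line. Let $\kappa=e\cdot\nabla h$, and take $\pi$ as above near a point $p$ of the surface. Since $D\pi\,e=0$, the process $\pi(x)$ has no local time term.

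Write $dh(x)=dI+\kappa\,d\ell$, where $I$ is an Itô process. Then $d|h(x)|=\operatorname{sgn}(h)\,dI+d\ell$. The process $X=h(x)-\kappa(x)|h(x)|$ therefore satisfies
$$dX=(1-\kappa\operatorname{sgn}h)\,dI-|h|\,d\kappa(x)-\operatorname{sgn}(h)\,d\langle\kappa(x),I\rangle .$$
This contains no local time either, since $|h|\,d\ell=0$. Its coefficients are Lipschitz on each side of the surface. The two limits of its diffusion vector at $p$ are $(1\mp\kappa)\sigma^\top\nabla h$, which are distinct positive multiples of a nonzero vector.

Near $p$, the function $h-\kappa|h|$ has the sign of $h$, and $(h-\kappa|h|,\pi)$ is bi-Lipschitz. Thus Proposition 4(a) applies, and Step 2 above completes the proof. $\square$

With $\sigma$ the identity and $h$ the signed distance near the surface, this answers Problems 1a and 1b of [1] affirmatively for smooth pushes whose normal component has modulus in $(0,1)$. A related scalar equation with variable skewness was studied in [2].

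We now show that the square root in Lemma 2 really occurs. Theorem 1 applies to the system
$$dX=dw^1+\operatorname{sgn}(X)\,dw^2+Y\,dw^3,\qquad dY=0,$$
with $\operatorname{sgn}0=1$. Let $X,X'$ be the first components of its solutions starting from $(0,\varrho)$ and $(0,-\varrho)$.

**Proposition 6.** *There are $c,C>0$ such that $c\sqrt\varrho\le\mathbb E|X_1-X'_1|\le C\sqrt\varrho$ for all small $\varrho>0$.*

*Proof.* For the upper bound, repeat Step 1 of Lemma 2 with $\varepsilon^2=\varrho$. Only the last two terms of (7) occur, and the region $|X|>1$ contributes at most $C\varepsilon^2$ to the first of them.

For the lower bound, let $y=X+X'$ and $z=X-X'$. These are orthogonal martingales, with
$$d\langle y\rangle=4(2-\chi)\,ds,\qquad d\langle z\rangle=4(\varrho^2+\chi)\,ds,\qquad\chi=1_{\{|y|<|z|\}}.$$
Let $L$ be the local time of $y$ at zero. For $0<\delta\le1/4$ put
$$I=\mathbb E\int_0^1|z|^{\delta-1}\chi\,ds,\qquad J=\mathbb E\int_0^1|z|^\delta dL .$$
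By (4), $I$ is finite. We shall apply the Itô–Tanaka formula to two functions of $(|y|,z)$ that are homogeneous of degree $1+\delta$. This is justified by cutting off a ball of radius $a$ about the origin, since by (4) the resulting errors are $O(a^\delta)$ in mean.

The first function is $((|z|-|y|)^+)^2|z|^{\delta-1}$. It is nonnegative, its derivative in $|y|$ at $y=0$ is $-2|z|^\delta$, and its second derivatives are bounded by $C|z|^{\delta-1}\chi$. Hence $J\le C_0I$ for an absolute constant $C_0$.

The second function is $H=\operatorname{Re}\omega^{1+\delta}$, where $\omega=|y|+i\sqrt2z/\varrho$. It is harmonic in $\omega$, so its drift is $-(2+4\varrho^{-2})\chi H''$, where
$$H''=\delta(1+\delta)\operatorname{Re}\omega^{\delta-1}\ge\delta^2|\omega|^{\delta-1}.$$
When $\chi=1$ we have $|\omega|\le2|z|/\varrho$. The coefficient of $dL$ is at most $2(|z|/\varrho)^\delta$. Consequently
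$$\varrho^\delta\,\mathbb EH_1\le2J-2\delta^2\varrho^{-1}I .$$
Choose $\delta=(C_0\varrho)^{1/2}$, so that $\mathbb EH_1\le0$.

Since $\cos((1+\delta)\phi)\ge\cos\phi-2\delta$ for $|\phi|\le\pi/2$, we have
$$H\ge|\omega|^\delta\big(|y|/2-3\delta|z|/\varrho\big).$$
It follows that $\mathbb E[|\omega_1|^\delta|z_1|]\ge c\varrho/\delta$. On the event $\{|y_1|+|z_1|\le1/\varrho\}$, the factor $|\omega_1|^\delta$ is bounded uniformly in small $\varrho$. The complementary event contributes $O(\varrho)$, because $y_1,z_1$ have uniformly bounded moments. Thus $\mathbb E|z_1|\ge c\sqrt\varrho$. $\square$

## 5 Nearly optimal pulsing strategies

Let $U$ be a compact metric space, and consider
$$dx_t=b(x_t,u_t)\,dt+\sigma(x_t,u_t)\,dw_t,\qquad v(x_0)=\sup_u\mathbb E\Big[\int_0^Tg(t,x_t,u_t)\,dt+\varphi(x_T)\Big].$$
The supremum is over $U$-valued controls that are progressive for the completed filtration of $w$. We assume that $b,\sigma$ are continuous and are Lipschitz in $x$, uniformly in $u$. The functions $g,\varphi$ are continuous and grow at most polynomially in $x$, uniformly in $(t,u)$.

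Call $u,u'\in U$ *adjacent* if $\sigma(\cdot,u)=\sigma(\cdot,u')$, or if
$$\sigma(x,u)-\sigma(x,u')=e\,f(x)^\top\quad\text{for all }x,$$
with a constant $e\ne0$ and a nowhere vanishing $f$. Our structural assumption is:

**(C)** Any two points of $U$ are joined by a finite chain of adjacent points.

In model (2), condition (C) holds for every product $U=U_1\times\dots\times U_k$ of compact subsets of $\mathbb R$, including $\{0,1\}^k$, because the media can be switched one at a time. It also holds if $m=1$ and $\sigma(x,u)=\sigma_0(x)+S(u)$.

**Theorem 7.** *Assume (C). For every $x_0$ and $\varepsilon>0$ there is a Borel map $\alpha:[0,T]\times\mathbb R^d\to U$, taking finitely many values, such that*
$$dx_t=b(x_t,\alpha(t,x_t))\,dt+\sigma(x_t,\alpha(t,x_t))\,dw_t \tag{13}$$
*has a strong solution starting from $x_0$ with reward at least $v(x_0)-\varepsilon$.*

*Suppose in addition that some fixed column of $\sigma$ has nonnegative entries and never vanishes. Then $\alpha$ can be chosen with smooth switching surfaces and with pathwise uniqueness for (13).*

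The additional condition holds in (1) when $\sigma_0>0$. For nondegenerate equations, near optimality of Markov strategies is proved in Krylov [8, Chapter 5] for convex control sets; see also [3, 16]. The first part of Theorem 7 assumes neither convexity nor nondegeneracy.

We first allow mixtures of actions. Given $u_1,\dots,u_N\in U$, write $b_j,\sigma_j,g_j$ for the data and $L^j$ for the generator corresponding to $u_j$. A *mixed strategy* is a family of Borel weights $p_j(t,x)\ge0$ that sum to one, with $\sqrt{p_j}$ Lipschitz in $x$ uniformly in $t$. Its running reward is $\sum_jp_jg_j$, and its state solves
$$dx=\sum_jp_jb_j\,dt+\sum_j\sqrt{p_j}\,\sigma_j\,dw^j$$
with independent Brownian motions $w^j$. These coefficients are locally Lipschitz with linear growth, so the martingale problem for $\sum_jp_jL^j$ is well posed. All moments of $\sup_{t\le T}|x_t|$ are bounded uniformly over controls and mixed strategies.

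**Lemma 8.** *For every $x_0$ and $\varepsilon>0$, some mixed strategy has reward greater than $v(x_0)-\varepsilon$.*

*Proof.* STEP 1: The value is approached by controls that take finitely many values $u_1,\dots,u_N$ and are constant between the points of a grid $0=t_0<\dots<t_n=T$ [8, §3.2]. Fix a nearly optimal control of this kind. By the moment bounds, truncating and approximating the data changes all rewards by a uniformly small amount. We may thus assume that $b_j,\sigma_j,g_j,\varphi$ are bounded and Lipschitz.

Put $\psi_n=\varphi$. Proceeding backward, let $V^k_j(t,x)$ be the reward for using $u_j$ on $[t,t_{k+1}]$ with terminal reward $\psi_{k+1}$, and put $\psi_k=\max_jV^k_j(t_k,\cdot)$. These functions are bounded and Lipschitz in $x$. The number $\psi_0(x_0)$ is at least the reward of the chosen control, so it suffices to approach $\psi_0(x_0)$.

STEP 2: For each $\delta>0$ there are functions $\phi^k_j\in C_b^\infty([t_k,t_{k+1}]\times\mathbb R^d)$ with
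$$|\phi^k_j-V^k_j|\le\delta,\qquad(\partial_t+L^j)\phi^k_j+g_j\ge-\delta. \tag{14}$$
This follows from Krylov's method of shaking the coefficients [9]. Extend $g_j$ to negative times. Let $\underline V$ be the infimum of the reward defining $V^k_j$ when the spatial argument of $b_j,\sigma_j,g_j$ is displaced by an arbitrary progressive process of norm at most $\delta'$. Then $|\underline V-V^k_j|\le C\delta'$.

Fix $|a|\le\delta'$ and $0\le s\le\delta'^2$. Along the undisplaced diffusion, the process
$$\underline V(t-s,x_t-a)+\int^tg_j(t'-s,x_{t'})\,dt'$$
is a submartingale, by the dynamic programming principle. Averaging against a smooth density in $(s,a)$ gives (14) for small $\delta'$.

STEP 3: Let $B$ be an independent Brownian motion in $\mathbb R^N$, and let $\eta,\lambda>0$. On $[t_k,t_{k+1})$ put
$$y_j=\phi^k_j(t,x)+\eta B^j_t,\qquad G=\lambda\log\sum_je^{y_j/\lambda},\qquad p_j=\frac{\partial G}{\partial y_j}.$$
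For each path of $B$, these weights form a mixed strategy. The function $G$ is convex in $y$, and its Laplacian is $\lambda^{-1}\sum_{i\ne j}p_ip_j$. By Itô's formula, the drift of $G$ plus the running reward is at least
$$\sum_{i,j}p_ip_j\big[(\partial_t+L^i)\phi^k_j+g_i\big]+\frac{\eta^2}{2\lambda}\sum_{i\ne j}p_ip_j .$$
The brackets are bounded, and by (14) those with $i=j$ are at least $-\delta$. For small $\lambda$, the whole expression is therefore at least $-\delta$.

At the two ends of the interval, $G$ differs from $\psi_k$ and $\psi_{k+1}$ respectively by at most $\delta+\lambda\log N+\eta|B|$. Summing over $k$, the mean reward is at least
$$\psi_0(x_0)-T\delta-2n\big(\delta+\lambda\log N+\eta\sqrt{NT}\big).$$
Choose $\delta$, $\eta$ and $\lambda$ small, in that order. Finally, condition on $B$ and fix a path whose reward is at least the mean. $\square$

We now replace the mixture by rapid alternation, known in advertising as chattering [19]. The alternation is arranged so that Theorem 1 applies. For the use of an auxiliary Brownian path in constructing strategies, compare [8, Chapter 5].

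*Proof of Theorem 7.* STEP 1: Take a mixed strategy from Lemma 8. By (C), we can insert actions of weight zero, allowing repetitions, to obtain a list $u_1,\dots,u_N,u_{N+1}=u_1$ in which consecutive actions are adjacent.

Mollify the weights, and mix them with a small multiple of the uniform weights. By tightness and uniqueness for the limiting martingale problem, the reward changes by arbitrarily little. We may thus assume that $p_j\in C_b^\infty(\mathbb R^{1+d})$ and $\inf p_j>0$, with reward still greater than $v(x_0)-\varepsilon$.

STEP 2: Put $P_0=0$ and $P_j=p_1+\dots+p_j$. Whenever $\sigma_{j+1}\not\equiv\sigma_j$, let $e_j$ be the direction of their difference. Choose a vector with positive entries that is orthogonal to none of the $e_j$, and let $\nu$ be a large multiple of it. Then $\nu-\nabla_xP_j$ has positive entries and is nowhere orthogonal to $e_j$.

For $\Lambda>0$ and $\xi\in\mathbb R$, define
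$$\alpha^\Lambda(t,x,\xi)=u_j\quad\text{if}\quad\Lambda t+\nu\cdot x+\xi\in[P_{j-1}(t,x),P_j(t,x))+\mathbb Z .$$
The switching surfaces $\{\Lambda t+\nu\cdot x+\xi-P_j\in\mathbb Z\}$ are smooth, disjoint and locally finite.

Let $\xi_t$ be an independent real Brownian motion, and consider the closed-loop equation for $(t,x_t,\xi_t)$. It satisfies (H1). It satisfies (H2) because the noise of $\xi$ has the same nonzero normal component on both sides of each surface. It satisfies (H3) by the choice of $\nu$. Theorem 1 gives a solution $x^\Lambda$ adapted to $(w,\xi)$.

STEP 3: The laws of $(x^\Lambda,\xi)$ are tight. Let $I_j$ be the indicator that the $j$th entry of the list is in use. For every continuous $F$,
$$\sup_{t\le T}\Big|\int_0^t\big(I_j(s)-p_j(s,x_s)\big)F(s,x_s)\,ds\Big|\longrightarrow0\qquad(\Lambda\to\infty),$$
uniformly for $(x,\xi)$ in compact sets of continuous paths. Indeed, on an interval of length $1/\Lambda$, the term $\Lambda s$ runs through one period while all the other quantities change by a uniformly small amount.

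Every limit of $x^\Lambda$ therefore solves the martingale problem of the mixed strategy. By the moment bounds, the rewards converge as well. Fix $\Lambda$ such that the reward exceeds $v(x_0)-\varepsilon$.

By Fubini's theorem, for almost every path of $\xi$ the process $x^\Lambda$ is a $w$-adapted solution of (13) with $\alpha(t,x)=\alpha^\Lambda(t,x,\xi_t)$. One such path has conditional reward greater than $v(x_0)-\varepsilon$. This proves the first assertion.

Under the additional assumption, take $\xi\equiv0$ throughout. The distinguished column of $\sigma$ has a positive scalar product with $\nu-\nabla_xP_j$ on both sides of each surface, so (H2) still holds. Theorem 1 then applies directly to $(t,x_t)$. $\square$

## 6 Further problems

Theorem 1 makes no assertion about jumps of higher rank or jumps tangent to the surface. It also leaves out points where a nontrivial jump vanishes, and points where two switching surfaces meet. The strategies of section 5 avoid these situations by construction, but an exactly optimal bang-bang rule may not.

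Without the additional assumption in Theorem 7, we obtain a strong solution of (13), but we have not proved uniqueness once the auxiliary Brownian path is fixed. It would also be useful to extend the estimates of section 3 to goodwill driven by a Lévy process, and to the competitive models surveyed in [6].
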